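\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,fullpage}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand\eref[1]{Eq.~\ref{#1}}
\newcommand\sref[1]{Section~\ref{#1}}
\newcommand\aref[1]{Appendix~\ref{#1}}
\newcommand\dd{\mathrm{d}}
\newcommand\ee{\mathrm{e}}
\newcommand\PP{\mathbb{P}}
\newcommand\eps{\varepsilon}
\newcommand\tG{t_{\rm G}}

\title{A short derivation of the grokking phase transitions in the perceptron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main result of Žunkovič and Ilievski: in two perceptron models, grokking is a phase transition with an explicit critical exponent, grokking probability, and grokking-time distribution. In the exponential model, one substitution yields the grokking-time distribution in elementary functions for every sample size. In the ball model, one beta integral yields the exponent for uniform and isotropic data, and one fixed-point equation yields the grokking probability with and without $L_1$ regularisation. Finally, we rederive their approximate grokking time in the ball model, correct its slow branch, and find the limit law of the true grokking time.
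\end{abstract}

\tableofcontents

\section{Introduction}
A model groks when its test error vanishes well after its training error does~\cite{power}. Žunkovič and Ilievski~\cite{zi} showed that this already happens for a perceptron trained on separable data, and that the effect can be calculated. Their paper has no numbered theorem. We take its main theorem to be the first result of its abstract, derived in its Section~3: the critical exponent, the grokking probability, and the grokking-time distribution of the 1D exponential model and of the $D$-dimensional ball model. We do not treat its tensor-network construction and experiments.

The original derivation passes through objects that contain more information than the answer needs, such as the joint density of the sample mean and the sample minimum, and the expanded inverse of a random matrix. We avoid calculating them.

\textbf{Main contributions--} We make three simplifications and one correction.
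\begin{itemize}
\item In the 1D model we calculate the tail of the grokking time instead of its density (\sref{sec:1d}). This removes the Bessel and hypergeometric functions, the joint density, and the transformation of that density. The result is explicit for all $N$, whereas~\cite{zi} displays $N=2$.
\item We obtain the exponents for uniform and for isotropic data from the same integral, with the exact prefactor in both cases (\sref{sec:exponent}).
\item We obtain the grokking probability of the ball model from one exact equation (\sref{sec:prob}). We invert no random matrix and do not separate $\lambda_1=0$ from $\lambda_1>0$. The error of the formula is shown to vanish uniformly in the parameters.
\item The ball-model grokking time of~\cite{zi} is an approximate upper bound, and its slow branch is incorrect as printed. We prove the corrected statement (\sref{sec:time}).
\end{itemize}
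The appendices supply two things that~\cite{zi} does not contain: a proof that its linear expansion at the transition is generically non-degenerate, and the limit law of the true grokking time in the ball model.

\section{Related work}
The models, the three observables, and the formulas we rederive are due to~\cite{zi}. We also keep its reduction of the test error to the mass of a cap, and its separation of fast and slow relaxation. Its Appendix~A already shifts exponential samples by their lower bound, and its Section~3.2.2 already uses soft thresholding as an approximation. Our change is to integrate the shift identity without first differentiating it, and to use soft thresholding as an exact equation. Equation numbers and corrections refer to the 2022 arXiv version; we have not compared them with the journal text.

Later solvable accounts of grokking treat linear regression~\cite{levi}, logistic regression near the separability threshold~\cite{beck}, ridge regression~\cite{xu}, small weight decay~\cite{boursier}, a bilinear model~\cite{gning}, and the crossing times of classification margins~\cite{amir}. These works concern other settings, and we know of no second derivation of the formulas of~\cite{zi}.

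Our tools are classical. The law of a difference of gamma variables is well known~\cite{klar}. The soft-threshold form of the $L_1$ optimality condition underlies iterative thresholding~\cite{ddd}. Thresholded Gaussian limits for such minimisers appear in~\cite{kf}, and limits along moving parameters in~\cite{pl}. The empty-cap argument of \aref{app:time} is standard in stochastic geometry~\cite{rs}.

\section{Perceptron grokking}
The training set consists of $N$ independent samples from each class, with labels $y_i=\pm1$. We write $n=2N$. The classifier is the sign of an output $\hat y$, and its parameters $\vartheta$ follow the (sub)gradient flow
\begin{equation}
\dot\vartheta\in-\partial\mathcal R(\vartheta),\qquad
\mathcal R=\frac1{2n}\sum_{i=1}^n(\hat y_i-y_i)^2+\lambda_1\|\vartheta\|_1+\frac{\lambda_2}2\|\vartheta\|^2,
\end{equation}
where $\lambda_1,\lambda_2\ge0$. A point is misclassified if $y\hat y<0$. Let $E(t)$ be the test error, and let $t_{\rm tr}$ and $t_\eps$ be the first times at which the training error and the test error vanish. The \emph{grokking time} is $\tG=t_\eps-t_{\rm tr}$. The \emph{grokking probability} $P_{\rm G}$ is the probability that the limit of the flow has zero test error. We denote the soft threshold, applied componentwise, by
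\[
\sigma(u)=\mathrm{sgn}(u)\,(|u|-\lambda_1)_+ .
\]
The theorem consists of the six boxed formulas below, each under the assumptions stated before it.

\subsection{1D exponential model}
\label{sec:1d}
The positive inputs are $\eps+X_i$ and the negative inputs are $-\eps-Y_i$, where $\eps>0$ and the $X_i,Y_i$ are independent standard exponentials. The output is $\hat y=\tilde x-b$ for an input $\tilde x$. As in~\cite{zi}, we start above the smallest positive input, $b(0)>\eps+\min_iX_i$. Put
\[
\kappa=1+\lambda_2,\qquad \eps_\lambda=\kappa\eps+\lambda_1,\qquad L=n\eps_\lambda,\qquad S=\sum_{i=1}^N(X_i-Y_i).
\]
The flow is $\dot b\in S/n-\kappa b-\lambda_1\partial|b|$, so $b$ moves monotonically to $\sigma(S/n)/\kappa$. This limit lies in the gap $[-\eps,\eps]$ exactly when $|S|\le L$. Up to a null set, grokking is therefore the event $|S|<L$. On this event $b$ decreases and never misclassifies a negative input.

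\subsubsection{Test error dynamics}
Let $|S|<L$. While $b>0$ we have $\dot b=-(L-S)/n-\kappa(b-\eps)$. Solving backwards from $b(t_\eps)=\eps$ gives
\begin{equation}
\label{eq:back}
b(t_\eps-t)-\eps=\frac{q\,(L-S)}N,\qquad q=q(t)=\frac{\ee^{\kappa t}-1}{2\kappa}.
\end{equation}
The test error is zero after $t_\eps$. Before $t_\eps$ it is half the mass of the interval $(\eps,b)$, so
\begin{equation}
\boxed{E(t_\eps-t)=\frac12\left(1-\ee^{-q(L-S)/N}\right)=\frac{L-S}{2n}\,t+O(t^2).}
\end{equation}
The transition is continuous, with critical exponent one. Since $S$ is symmetric, the mean slope given grokking is $\eps_\lambda/2$.

\subsubsection{Grokking probability}
The variable $S$ is a difference of two independent gamma variables. By the binomial theorem its density is
\begin{equation}
\label{eq:f}
f(z)=\int_0^\infty\frac{v^{N-1}(v+|z|)^{N-1}}{(N-1)!^2}\,\ee^{-2v-|z|}\,\dd v
=\sum_{j=1}^Nc_j\frac{|z|^{j-1}\ee^{-|z|}}{(j-1)!},\qquad
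c_j=\binom{n-1-j}{N-1}2^{j-n}.
\end{equation}
Write $\gamma_j(x)=1-\ee^{-x}\sum_{i=0}^{j-1}x^i/i!$ for the integral of $z^{j-1}\ee^{-z}/(j-1)!$ over $[0,x]$. Then
\begin{equation}
\boxed{P_{\rm G}=\PP(|S|<L)=2\sum_{j=1}^Nc_j\gamma_j(L).}
\end{equation}
This is the probability that \cite[Eq.~14]{zi} expresses through hypergeometric functions. For $N=2$ we have $c_1=c_2=1/4$ and recover $1-(1+2\eps_\lambda)\ee^{-4\eps_\lambda}$.

\subsubsection{Grokking time}
The training error vanishes when $b-\eps$ reaches $\min_iX_i$. With $M=N\min_iX_i$, \eref{eq:back} shows that on the grokking event
\[
\tG>t\quad\Longleftrightarrow\quad M>q\,(L-S).
\]
For $a\ge0$, the event $M>a$ has probability $\ee^{-a}$. Given this event, the $X_i-a/N$ are again independent standard exponentials, so $S-a$ has density $f$. Bayes' rule gives
\[
\PP(M>a\mid S=z)\,f(z)=\ee^{-a}f(z-a).
\]
For almost every $z$ this holds for all rational $a\ge0$, and hence for all $a\ge0$ by right-continuity. We set $a=q(L-z)$, integrate over $|z|<L$, and substitute $v=z-a$. With $\theta=q/(1+q)$ we have $a=\theta(L-v)$ and $\dd z=(1-\theta)\dd v$. Inserting \eref{eq:f}, we find for every $t\ge0$
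\begin{equation}
\label{eq:tail}
\boxed{\begin{aligned}
\PP(\tG>t,\ |S|<L)&=(1-\theta)\int_{-(1+2q)L}^{L}\ee^{\theta(v-L)}f(v)\,\dd v\\
&=(1-\theta)\ee^{-\theta L}\sum_{j=1}^Nc_j\left[\frac{\gamma_j\big((1-\theta)L\big)}{(1-\theta)^j}+\frac{\gamma_j\big((1+\theta)(1+2q)L\big)}{(1+\theta)^j}\right].
\end{aligned}}
\end{equation}
Division by $P_{\rm G}$ gives the grokking-time distribution for all $N$, $\lambda_1$, and $\lambda_2$.

For comparison, take $N=2$ and $\lambda_2=0$, and put $u=\ee^t$. Then $\theta=(u-1)/(u+1)$, and \eref{eq:tail} reads
\[
\frac18\left[\frac{(u+1)^3}{u^2}\ee^{-\theta L}-(u+3+2L)\ee^{-L}-\left(\frac{3u+1}{u^2}+2L\right)\ee^{-(2u-1)L}\right].
\]
Its negative time derivative is the unnormalised density \cite[Eq.~17]{zi}.

\subsection{D-dimensional ball model}
Now $\hat y=w\cdot\tilde x$ with $w\in\mathbb R^D$ and $D\ge2$. The classes are uniform in the unit balls centred at $\pm\eps e_1$, where $\eps\ge1$. Multiplying each input by its label gives $z_i=\eps e_1+x_i$, with the $x_i$ independent and uniform in the unit ball. We write $z=\eps e_1+x$ for a generic such point and $z^{(j)},x^{(j)}$ for its coordinates. A bar denotes the sample average, and $\perp$ denotes the last $D-1$ coordinates. The flow is
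\begin{equation}
\label{eq:flow}
\dot w\in\bar z-Gw-\lambda_1\partial\|w\|_1,\qquad G=\overline{z\otimes z}+\lambda_2I.
\end{equation}
By rotation invariance, the test error of $w\ne0$ is
\begin{equation}
\label{eq:E}
E=\PP(w\cdot z<0)=\PP(x^{(1)}>h),\qquad h=\eps w_1/\|w\|.
\end{equation}
It vanishes exactly when $h\ge1$, that is, when $w_1>0$ and
\begin{equation}
\label{eq:cone}
\|w^\perp\|\le c_*w_1,\qquad c_*=\sqrt{\eps^2-1}.
\end{equation}
The density of $x^{(1)}$ is proportional to $(1-u^2)^{(D-1)/2}$, and \cite[Eq.~22]{zi} is its tail in hypergeometric notation.

\subsubsection{Test error dynamics and critical exponents}
\label{sec:exponent}
In this subsection $x$ may have any rotation-invariant law in the unit ball for which $1-\|x\|$ has a density $\rho(r)\sim\rho_\xi r^{-\xi}$ as $r\downarrow0$, with $\xi<1$ and $\rho_\xi>0$. \eref{eq:E} still holds. The uniform ball has $\xi=0$ and $\rho_0=D$.

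The direction $U=x/\|x\|$ is independent of $\|x\|$. Its first coordinate has density $(1-u^2)^{(D-3)/2}/B(\frac{D-1}2,\frac12)$, so as $\delta\downarrow0$
\[
\PP(U_1>1-\delta)\sim A\,\delta^{\frac{D-1}2},\qquad A=\frac{2^{\frac{D-3}2}\Gamma(\frac D2)}{\sqrt\pi\,\Gamma(\frac{D+1}2)}.
\]
We condition on $\|x\|$. Both asymptotic equivalences apply uniformly over $0<r<\delta$, and hence
\begin{equation}
\label{eq:cap}
\PP(x^{(1)}>1-\delta)=\int_0^\delta\rho(r)\,\PP\Big(U_1>1-\frac{\delta-r}{1-r}\Big)\dd r
\sim\rho_\xi A\int_0^\delta r^{-\xi}(\delta-r)^{\frac{D-1}2}\dd r=C\delta^\nu,
\end{equation}
where the beta integral gives the constants $\nu$ and $C$ displayed below.

Suppose that $0<t_\eps<\infty$ and that the crossing is \emph{transversal}, meaning that $h$ has a left derivative $k>0$ at $t_\eps$. The linear expansion in~\cite{zi} makes the same assumption, and \aref{app:trans} shows when it holds automatically. Then $1-h(t_\eps-t)\sim kt$ as $t\downarrow0$, and
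\begin{equation}
\label{eq:exponent}
\boxed{E(t_\eps-t)\sim C\,(kt)^\nu,\qquad \nu=\frac{D+1}2-\xi,\qquad
C=\rho_\xi\frac{2^{\frac{D-3}2}\Gamma(\frac D2)\Gamma(1-\xi)}{\sqrt\pi\,\Gamma(\nu+1)}.}
\end{equation}
This contains both the uniform result \cite[Eq.~23]{zi} and the isotropic exponents of \cite[Section~3.2.4]{zi}.

\subsubsection{Grokking probability}
\label{sec:prob}
We return to the uniform ball and let $n\to\infty$ at fixed $D$. The parameters may depend on $n$ in any way, subject to $1\le\eps\le K$ and $\lambda_1\le\eps-1/K$ for a constant $K$. In particular, $\lambda_2$ may be unbounded. We use the standard moments $\mathbb E(x^{(j)})^2=1/(D+2)$ and $\mathbb E(x^{(1)}x^{(2)})^2=1/((D+2)(D+4))$, and put
\[
\mu=\lambda_2+\frac1{D+2},\qquad \omega=\frac{\eps-\lambda_1}{\mu+\eps^2},\qquad
s^2=\frac{(1-\eps\omega)^2}{D+2}+\frac{\omega^2}{(D+2)(D+4)}.
\]
Note that $0<\omega\le1$ and that $s$ is bounded away from zero.

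The mean of $G$ is the diagonal matrix $G_0=\mu I+\eps^2e_1\otimes e_1$. Both $\Delta=G-G_0$ and $\bar z-\eps e_1$ are averages of bounded centred variables, so they are $O_P(n^{-1/2})$. With probability tending to one, $\|\Delta\|\le\mu/2$. The loss is then strongly convex, and the flow converges to its minimiser $w$, which satisfies $\bar z-\Delta w\in G_0w+\lambda_1\partial\|w\|_1$. The coordinates of $G_0w$ have the same signs as those of $w$, so this condition is the exact equation
\begin{equation}
\label{eq:fixed}
G_0w=\sigma(\bar z-\Delta w).
\end{equation}

The map $\sigma$ is 1-Lipschitz and fixes zero. Thus $\mu\|w\|\le\|\bar z\|+\mu\|w\|/2$, and $w$ is bounded. \eref{eq:fixed} then gives $G_0w=(\eps-\lambda_1)e_1+O_P(n^{-1/2})$. Hence $w=\omega e_1+O_P(n^{-1/2})$, and $w_1/\omega\to1$ in probability. We insert this in the last $D-1$ coordinates of \eref{eq:fixed} and obtain
\[
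\mu w^\perp=\sigma(\eta),\qquad \eta=\overline{(1-\omega z^{(1)})\,x^\perp}+O_P(n^{-1}).
\]
By reflection symmetry and the two moments above, the averaged vector has mean zero and covariance $s^2I$.

The norm $\|\sigma(\eta)\|$ is the distance from $\eta$ to the cube $[-\lambda_1,\lambda_1]^{D-1}$. Let $Q(\ell,R)$ be the set of points within distance $R$ of $[-\ell,\ell]^{D-1}$. Then \eref{eq:cone} says
\[
\sqrt n\,\eta\in Q(\ell,Rw_1/\omega),\qquad \ell=\sqrt n\,\lambda_1,\qquad R=\sqrt n\,c_*\mu\omega.
\]
We compare this event with $sZ\in Q(\ell,R)$, where $Z$ is a standard normal vector in $\mathbb R^{D-1}$. Every subsequence has a further subsequence on which $\eps,\omega,\ell,R$ converge, the last two in $[0,\infty]$. On it, the central limit theorem for $(x^\perp,x^{(1)}x^\perp)$ gives $\sqrt n\,\eta\to sZ$ in law. If $\ell$ or $R$ tends to infinity, both probabilities tend to one. Otherwise both tend to the Gaussian measure of the limiting set $Q$, whose boundary has measure zero. We conclude that, uniformly in the parameters,
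\begin{equation}
\label{eq:PG}
\boxed{P_{\rm G}=\PP\left(\sum_{j=1}^{D-1}\big(s|Z_j|-\sqrt n\,\lambda_1\big)_+^2\le n(\eps^2-1)\mu^2\omega^2\right)+o(1).}
\end{equation}

The formulas of~\cite{zi} are special cases. Its main text takes $\lambda_2\gg1$, where $s^2\to1/(D+2)$. For $\lambda_1=0$ the sum in \eref{eq:PG} is $s^2\chi^2_{D-1}$, which gives its Eq.~30. For $\lambda_1>0$, sorting by the number of non-zero terms gives its Eq.~32. Keeping only the outcome in which all terms vanish gives the bound $P_{\rm G}\ge\mathrm{erf}(\sqrt N\lambda_1/s)^{D-1}-o(1)$ of its Eq.~33. General $s$ gives its Appendix~B.\footnote{Up to misprints. For example, the coefficients there should be $\alpha_3=(1-\eps\omega)/\mu$ and $\alpha_4=-\omega/\mu$, and the variance should divide the upper limit of the $\chi^2$ integral.} Those formulas also average over a Gaussian $w_1$. Since $w_1/\omega\to1$, the argument above shows that this average changes the result only by $o(1)$.

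\subsubsection{Grokking time}
\label{sec:time}
Following~\cite{zi}, we take $\lambda_1=0$ and $\eps>1$, and replace $\bar z$ and $G$ in \eref{eq:flow} by their means. With $p=\|w^\perp(0)\|>0$, this mean flow is
\begin{equation}
\label{eq:mean}
w_1(t)=\omega+(w_1(0)-\omega)\ee^{-(\mu+\eps^2)t},\qquad \|w^\perp(t)\|=p\,\ee^{-\mu t}.
\end{equation}
Let $\tau(c)$ be the first time at which $\|w^\perp\|\le cw_1$. The test error vanishes at $\tau(c_*)$. In~\cite{zi}, zero training error is replaced by the condition $w_1/\|w\|\ge(1+\eps^2)^{-1/2}$, which first holds at $\tau(\eps)$. The quantity calculated there is thus the proxy $\hat t_{\rm G}=\tau(c_*)-\tau(\eps)$, in the limit $\mu\to0$ of \eref{eq:mean}. We assume $p>\eps w_1(0)$, so that both times are positive.

For $0<c\le\eps$, the time $\tau(c)$ is the first root of $p\,\ee^{-\mu t}=cw_1(t)$. As $\mu\to0$, the right side converges uniformly to $c/\eps+c(w_1(0)-1/\eps)\ee^{-\eps^2t}$, which starts below $p$. If $p<c/\eps$, this limit increases strictly through $p$, so
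\[
\tau(c)\to\frac1{\eps^2}\ln\frac{1-\eps w_1(0)}{1-\eps p/c}.
\]
If $p>c/\eps$, it stays below $p$. Then $\tau(c)\to\infty$ and $w_1(\tau(c))\to1/\eps$, so $\mu\tau(c)\to\ln(\eps p/c)$. Subtracting the values at $c_*$ and $\eps$, we find
\begin{equation}
\label{eq:proxy}
\boxed{\begin{aligned}
\hat t_{\rm G}&\to\frac1{\eps^2}\ln\frac{1-p}{1-\eps p/c_*}&&\text{if }p<c_*/\eps,\\
\mu\,\hat t_{\rm G}&\to\ln\frac{\eps\min(p,1)}{c_*}&&\text{if }p>c_*/\eps,\ p\ne1.
\end{aligned}}
\end{equation}

For standard normal $w^\perp(0)$, the variable $p^2$ has the $\chi^2_{D-1}$ law. The first line is then the fast branch of \cite[Section~3.2.3]{zi}. For $p>1$, the second line gives the slow point mass, located at $\frac1{2\mu}\ln\frac{\eps^2}{\eps^2-1}$. The value printed in~\cite{zi} has $\eps^4$ in place of $\eps^2$. The reason is that the condition $w_1/\|w\|=\zeta$ is used there as $\|w^\perp\|=\sqrt{1-\zeta^2}\,w_1$, without the factor $1/\zeta$. The intermediate range $c_*/\eps<p<1$ is also not separated there.

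The proxy is introduced in~\cite{zi} as an upper bound on $\tG$, and it should be read only as that. In \aref{app:time} we show that $\tG\to0$ in probability as $n\to\infty$ at fixed parameters, so the bound holds with probability tending to one. More precisely, for $t>0$,
\begin{equation}
\label{eq:weibull}
\PP\big(n^{1/\nu}\tG\ge t\big)\to\exp\big(-C(kt)^\nu\big),\qquad\nu=\frac{D+1}2,
\end{equation}
where $C$ is the uniform-ball constant of \eref{eq:exponent} and $k>0$ is the slope of $h$ at the transition of the mean flow.

\section{Summary and discussion}
\paragraph{Exponential model} Run backwards from the transition, the flow turns the event $\tG>t$ into a linear inequality between the sample minimum and the sample sum. Memorylessness gives its probability in one substitution, and all three observables are elementary for every $N$.

\paragraph{Ball model} The exponent follows from the beta integral in \eref{eq:cap}, and the grokking probability from the fixed-point equation, \eref{eq:fixed}. The latter also explains the difference between the two regularisers found in~\cite{zi}. The sampling noise must fall in a cube of half-width $\lambda_1$, thickened by a radius proportional to $\sqrt{\eps^2-1}$. When the gap between the classes closes, only the cube remains. The fast and slow branches describe the proxy $\hat t_{\rm G}$. The true grokking time has a Weibull limit whose shape parameter is the critical exponent.

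\appendix

\section{Transversality in the ball model}
\label{app:trans}
Let $\eps>1$. We consider a trajectory that starts outside the closed cone $\|w^\perp\|\le c_*w_1$ and first reaches it at a finite time $t_\eps$. If $h$ has a non-zero derivative at that time, the derivative is positive.

\paragraph{Case $\lambda_1=0$ --} For every training set and almost every $w(0)$, the crossing is transversal.

The vector field $F(w)=\bar z-Gw$ generates invertible affine maps $\Phi_t$. The set $\Sigma=\{h=1\}$ is a smooth hypersurface, since $\partial h/\partial w_1=\eps\|w^\perp\|^2/\|w\|^3>0$ on it. The map $(t,v)\mapsto\Phi_{-t}(v)$ from $\mathbb R\times\Sigma$ to $\mathbb R^D$ has differential $(t',v')\mapsto\ee^{tG}(v'-t'F(v))$. This is singular exactly when $F(v)$ is tangent to $\Sigma$. By Sard's theorem~\cite{sard}, the critical values of a smooth map have measure zero. So almost no $w(0)$ leads to a tangency. The orbit through the apex $w=0$ is a curve and also has measure zero.

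\paragraph{Case $\lambda_1>0$ --} For every $w(0)$ and almost every $\eps$, almost surely the crossing is transversal or $w(t_\eps)=0$.

Once the points $z_i$ are given, \eref{eq:flow} does not involve $\eps$. The function $t\mapsto w_1/\|w\|$ is locally Lipschitz wherever $w\ne0$. A locally Lipschitz function of one variable maps the set where its derivative is zero or undefined to a null set. So for almost every $\eps$, the level $1/\eps$ is attained only with non-zero derivative. By Fubini's theorem, for almost every $\eps$ this holds for Lebesgue-almost every $(z_1,\dots,z_n)$. The claim follows because the $z_i$ have a density.

At the apex $h$ is undefined, and no power law is claimed. For instance, if the $L_1$ term holds $w^\perp$ at zero while $w_1$ changes sign, the test error jumps from one to zero.

\section{True grokking time in the ball model}
\label{app:time}
We prove \eref{eq:weibull} for $\lambda_1=0$ and fixed $D\ge2$, $\eps>1$, $\lambda_2\ge0$, and $w(0)$, with $w^\perp(0)\ne0$ and $h(0)<1$.

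First, the mean flow is $\dot w=-\mu w+\eps(1-\eps w_1)e_1$. Its first term is radial and does not change $h$, so $\dot h$ has the sign of $1-\eps w_1$. Since $w_1$ moves monotonically to $\omega<1/\eps$, this sign stays positive once it is positive. Also $h(0)<1<\eps=h(\infty)$. Hence $h=1$ at exactly one time $t_*$, and $k=\dot h(t_*)>0$.

Next, put $v=-w/\|w\|$. By Grönwall's inequality, the actual flow differs from the mean flow by $O_P(n^{-1/2})$ in $C^1[0,t_*+1]$. The same holds for $h$ and $v$, because the mean flow avoids zero. Thus $t_\eps=t_*+O_P(n^{-1/2})$. The training error is zero exactly when the cap $\{x:\|x\|<1,\ x\cdot v>h\}$ contains no $x_i$. For any fixed $0<\delta<1$, a cap with $h\le1-\delta$ contains a ball of diameter $\delta$. With probability tending to one, the sample meets all such balls. Therefore $h(t_{\rm tr})\to1$, $t_{\rm tr}\to t_*$, and $\tG\to0$ in probability.

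For $0<h<1$, the cap is the interior of the convex hull of a spherical disc with centre $v$ and angular radius $\arccos h$. Inclusion of discs therefore implies inclusion of caps. The centre moves at bounded speed, while the radius shrinks at the rate $\dot h/\sqrt{1-h^2}$, which diverges at the transition. So for a small fixed $\delta$, the caps decrease on $[t_*-\delta,t_\eps)$ with probability tending to one. Put $t_n=tn^{-1/\nu}$. Outside an event of vanishing probability, $\tG\ge t_n$ holds exactly when the cap at time $t_\eps-t_n$ is empty.

Finally, this cap has depth $1-h=(k+o_P(1))t_n$, so its angular radius is of order $n^{-1/(D+1)}$. Its centre is within $O_P(n^{-1/2}+t_n)$ of the centre given by the mean flow at $t_*$. This distance is of smaller order than the radius, because $D\ge2$. Hence, for any $0<\beta<1$, the cap lies between two deterministic caps of depths $(1\pm\beta)kt_n$ with probability tending to one. By \eref{eq:cap}, these are empty with probabilities
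\[
\left(1-\frac{(C+o(1))\big((1\pm\beta)kt\big)^\nu}{n}\right)^n\to\exp\Big(-C\big((1\pm\beta)kt\big)^\nu\Big).
\]
Letting $\beta\downarrow0$ proves \eref{eq:weibull}.

\end{document}
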